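\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\title{Submodular Sequences on Hypergraphs: Beyond Rank Times Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a list of items often depends on their order. One way to model this
is a directed hypergraph, in which a sequence collects the hyperedges that it
contains as subsequences and is paid a monotone submodular function of them. For
hyperedges of length at most $r$ and degree $\Delta$, the best known
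approximation ratio is $1/(r\Delta+1)$, attained by a greedy algorithm.

We show that the order $1/(r\Delta)$ is not optimal. For every constant $C$, all
sufficiently large $r$ and every $\Delta$, we achieve the ratio $C/(r\Delta)$ in
randomized polynomial time. The main tool is a rounding procedure that glues
orders of small neighborhoods into one global order. For every fixed $r$ we also
give a deterministic algorithm with ratio $(1-\varepsilon)/(\Delta+2\,r!)$. As
$\Delta$ grows, this gains a factor approaching $r$, which is best possible
unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries and Related Work}

For a set function $h$, write $h(B\mid A)=h(A\cup B)-h(A)$. The function is
\textbf{monotone} if these marginal values are non-negative. It is
\textbf{submodular} if the marginal value of an element outside $A$ never
increases when $A$ grows. Under a cardinality constraint, the greedy algorithm
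approximates the maximum of a non-negative function with both properties within
$1-1/e$~\cite{NWF}.

Tschiatschek, Singla and Krause~\cite{TSK} brought order into this setting by
placing $h$ on the edges of a directed graph whose vertices are the items. They
obtained the ratio $1-e^{-1/(2\Delta)}$ for acyclic graphs of degree $\Delta$.
Mitrovic, Feldman, Krause and Karbasi~\cite{MFKK} allowed cycles, as well as
hyperedges of length up to $r$. The guarantee of their Hyper Sequence-Greedy
tends to $(1-1/e)/(r\Delta+1)$ for long sequences. Mitrovic, Kazemi, Feldman,
Krause and Karbasi~\cite{MKFKK} later sharpened it to $1/(r\Delta+1)$. To our
knowledge, this is the best published ratio for hypergraphs.

When $h$ is additive and all items may be used, the problem is an ordering
constraint satisfaction problem. Makarychev~\cite{Mak} showed how to beat a
random order when every item occurs in boundedly many constraints. For our
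constraints a random order succeeds with probability $1/r!$, so this is a
different benchmark from $1/(r\Delta)$.

\subsection{Problem Description}

We use the model of~\cite{MFKK}. The input is a directed hypergraph $H=(V,E)$, a
budget $k$, and a value oracle for a non-negative monotone submodular function
$h$ on $2^E$. Each edge is a non-empty sequence of at most $r$ distinct
vertices, where $r\ge2$. For a sequence $\sigma$ of distinct vertices,
$E(\sigma)$ is the set of edges that are subsequences of $\sigma$. We wish to
maximize
\[
 f(\sigma)=h(E(\sigma))\qquad\text{subject to }|\sigma|\le k .
\]

The \textbf{body} $\bar e$ of an edge $e$ is $e$ without its first vertex,
except that a loop (an edge of length one) is its own body. The in-degree of a
vertex is the number of edges whose bodies contain it, and $\din$ is the largest
in-degree. Reversing all edges defines $\dout$, and $\Delta=\min\{\din,\dout\}$.

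A family of sequences is \textbf{orderable} if its members are all subsequences
of one sequence of distinct vertices. For example, $(a,b,c)$ and $(a,x,c)$ are
orderable together, while $(a,b,c)$ and $(c,x,a)$ are not. Topological sorting
tests orderability and finds the order.

We may assume that $\Delta=\din$, by reversing the edges if necessary, that
$h(\varnothing)=0$, and that no edge is longer than $k$. Throughout, $\sigma^*$
is an optimal sequence, $O=E(\sigma^*)$ and $\OPT=h(O)$. Counting in-degrees
gives
\begin{equation}\label{eq:size}
 \sum_{e\in O}|\bar e|\le\Delta k
 \qquad\text{and hence}\qquad
 \sum_{e\in O}|e|\le2\Delta k .
\end{equation}

\subsection{Our Contributions}

We give two algorithms for arbitrary hypergraphs. Their guarantees hold for
every $k$.

\begin{center}
\begin{tabular}{lll}
\hline
 & Ratio & Range\\ \hline
Mitrovic et al.~\cite{MFKK} & $(1-1/e)/(r\Delta+1)$ & $k\to\infty$\\
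Mitrovic et al.~\cite{MKFKK} & $1/(r\Delta+1)$ & all $r$ and $\Delta$\\
Theorem~\ref{thm:rank} & $C/(r\Delta)$, for any constant $C$
 & $r\ge r_0(C)$, all $\Delta$\\
Theorem~\ref{thm:degree} & $(1-\varepsilon)/(\Delta+2\,r!)$
 & fixed $r$, all $\Delta$\\ \hline
\end{tabular}
\end{center}

Theorem~\ref{thm:rank}, our main result, reduces the approximation factor from
$\Theta(r\Delta)$ to $o(r)\cdot\Delta$, uniformly in $\Delta$. It is an
asymptotic statement: our $r_0(C)$ grows faster than a tower of exponentials,
and we do not determine the best possible gain. Theorem~\ref{thm:degree} removes
the rank from the leading term when the degree is large. A complementary
hardness result, Theorem~\ref{thm:hard}, shows that this leading term is
optimal, including its constant.

Several ingredients come from earlier work. We quote the indistinguishable
increasing sequences of Gravin, Sun and Tang~\cite{GST}, the independent set
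sampler of Martinsson~\cite{Mar}, continuous greedy~\cite{CCPV}, and the PCP of
Minzer and Zheng~\cite{MZ}. Solving a relaxation on neighborhoods and treating
its small coordinates separately follows Bansal, Gupta and
Guruganesh~\cite{BGG}. Our use of Harris's inequality follows the contention
resolution schemes of~\cite{CVZ}. The separation of dense spots from a sparse
remainder resembles the decomposition in~\cite{HKPSSS}, and our gluing lemma
builds on the classical fact that consistent marginals on a tree have a common
extension~\cite{Vor}. Choosing by gain per unit cost is standard~\cite{KMN}. The
hardness proof uses the subsampling approach of Lee and Manurangsi~\cite{LM}.

\paragraph{Paper Organization.} Section~\ref{sec:results} describes the
algorithms and states their guarantees. Section~\ref{sec:proofs} contains the
proofs, and Section~\ref{sec:end} discusses what remains open.

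\section{Theoretical Results}\label{sec:results}

\subsection{Hypergraphs of Large Rank}

An edge may intersect about $r\Delta$ optimal edges, so choosing essentially
disjoint edges leads to the ratio $1/(r\Delta)$. To gain a large factor, we let
each chosen edge intersect many other chosen edges. The difficulty is that these
intersections form long cycles, and no local test can tell whether such a cycle
is orderable. The proposition below overcomes this.

Let $\cF$ be an indexed family of sequences. A vertex is \textbf{shared} if it
lies in more than one member. The family is \textbf{$D$-thin} if every vertex
lies in at most two members and every member has at most $D$ shared vertices.
Two distinct members are \textbf{linked} if they have a common vertex, and
$N(z)$ is the set of members linked to $z$. Thus $|N(z)|\le D$.

\begin{proposition}\label{prop:round}
For every integer $C\ge1$ there is an integer $D\ge\max\{4,C\}$ with the
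following property. Let $\cF$ be $D$-thin. Suppose that for every $z\in\cF$ we
are given a distribution on orderable subsets of $N(z)$ that includes each
member of $N(z)$ with probability at least $1/C$. Then we can sample, in
polynomial time, an orderable subfamily of $\cF$ that includes each member with
probability at least $C/D$.
\end{proposition}

Our first algorithm makes the bodies thin by sampling, and obtains the required
distributions from a linear relaxation. Below, two edges are linked if their
bodies are. We write $F(x)$ for the expected value of $h$ on a set that contains
each edge $e$ independently with probability $x_e$.

\paragraph{Algorithm 1: Sample-and-Glue.} Let $C$ and $D$ be as in
Proposition~\ref{prop:round}, and suppose that $r\ge D^2$.
\begin{enumerate}
\item Sample each edge independently with probability $p_0=D/(4r\Delta)$.
Discard a sampled edge $e$ if
 \begin{enumerate}
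 \item it is not a loop and its first vertex lies in a sampled body, or
 \item some vertex of $\bar e$ lies in two other sampled bodies, or
 \item more than $D$ vertices of $\bar e$ lie in other sampled bodies.
 \end{enumerate}
Let $E_0$ be the set of remaining edges.
\item Let $P$ consist of all $x\in[0,1]^{E_0}$ such that $\sum_e|e|x_e\le2k$
and, for every $z\in E_0$, the restriction of $x$ to $N(z)$ is a convex
combination of indicators of orderable sets. Run continuous greedy on $P$ to
obtain $x$. Call $e$ \emph{light} if $x_e<1/C$, and \emph{heavy} otherwise.
\item Draw $R$ by including each $e\in E_0$ independently with probability
$x_e$. Let $R'$ consist of those $e\in R$ for which $R\setminus\{e\}$ has total
length at most $8k$ and contains at most $4D/C$ light edges linked to $e$.
\item With probability $1/2$, obtain $S$ by applying
Proposition~\ref{prop:round} to the bodies of the heavy edges of $R'$.
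Otherwise, color the light edges of $R'$ with $\lfloor4D/C\rfloor+1$ colors so
that linked edges differ, and let $S$ be a uniformly random color class.
\item Split $S$ into at most $18$ parts, each of total length at most $k$.
Return a topological order of the vertices of the most valuable part.
\end{enumerate}

\begin{theorem}\label{thm:rank}
For every constant $C$ there are an integer $r_0$ and a randomized
polynomial-time algorithm whose output satisfies
$\Ex f(\sigma)\ge\frac{C}{r\Delta}\OPT$ for all $r\ge r_0$, all $\Delta$ and all
$k$.
\end{theorem}

Here $r$ and $\Delta$ are part of the input. The running time is a computable
function of $C$ times a fixed polynomial. Letting $C$ grow slowly enough with
$r$ therefore gives a single polynomial-time algorithm with ratio
$g(r)/(r\Delta)$, where $g(r)\to\infty$.

\subsection{Hypergraphs of Large Degree}

When $\Delta$ is large, the budget is a greater obstacle than the order. We can
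then fix the order first: it leaves only a $1/r!$ fraction of $O$, but that is
still enough to spend the budget on.

Given an order $\pi$ of $V$ and an integer $t$, a \textbf{star} is a non-empty
set $A\subseteq E(\pi)$ of at most $t$ edges with a common first vertex. Its
cost is $c(A)=1+\sum_{e\in A}|\bar e|$. The star has at most $c(A)$ vertices,
and $c(A)\le rt$.

\paragraph{Algorithm 2: Star-Greedy.} Let $t=\lceil2/\varepsilon\rceil$ and
$\gamma=1/t$.
\begin{enumerate}
\item If $k<rt^2$, solve the problem by enumeration.
\item Otherwise, take the least prime $M\ge\max\{|V|,r^2t\}$ and identify $V$
with a subset of $\mathbb F_M=\{0,\dots,M-1\}$. For every polynomial of degree
less than $r$ over $\mathbb F_M$, do the following.
 \begin{enumerate}
 \item Let $\pi$ sort $V$ by the values of the polynomial, breaking ties
 arbitrarily. Set $S=\varnothing$.
 \item While a star exists and the cost paid so far is at most $(1-\gamma)k$,
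 add to $S$ a star $A$ maximizing $h(A\mid S)/c(A)$, and pay $c(A)$.
 Repetitions are allowed.
 \item Record the vertices of $S$ in the order $\pi$.
 \end{enumerate}
\item Return the best recorded sequence.
\end{enumerate}

\begin{theorem}\label{thm:degree}
For fixed $r$ and $\varepsilon\in(0,1)$, Algorithm~2 runs in deterministic
polynomial time and has approximation ratio at least
$\frac{1-\varepsilon}{\Delta+2\,r!}$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\Delta\ge2$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
no randomized polynomial-time algorithm has ratio $1/\Delta+\varepsilon$ on
instances with $\din\le\Delta$. This holds already for $r=2$ and explicitly
given coverage functions.
\end{theorem}

\textbf{Remarks:} For every fixed $r\ge2$, the last two theorems identify the
optimal ratio as $(1+o(1))/\Delta$ when $\Delta\to\infty$, assuming
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. Moreover, Theorem~\ref{thm:degree} with
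$\varepsilon=1/4$ beats $1/(r\Delta+1)$ whenever $\Delta\ge4\,r!$, and
Theorem~\ref{thm:rank} beats it whenever $r$ is large. Together they improve the
previous guarantee for all but finitely many pairs $(r,\Delta)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:round}}

We first pass to a subfamily in which most links either lie inside orderable
groups, called cells, or belong to a triangle-free graph. The cells will form no
short cycles. We then give numerical labels to a few markers in each member, in
such a way that the labels increase along the order of each cell. These labels
certify that the orders of the cells fit together. We use two known results.

\begin{lemma}[{\cite[Lemma 2.4]{GST}}]\label{lem:osi}
For every integer $N\ge2$ and $\delta>0$, one can construct a finitely supported
random sequence of integers $Z_1<\dots<Z_N$ with the following property. For any
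index sets $I$ and $J$ of equal size, the laws of $(Z_i)_{i\in I}$ and
$(Z_j)_{j\in J}$ are within total variation distance $\delta$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.1]{Mar}}]\label{lem:tri}
In a triangle-free graph of maximum degree at most $b$, where $b\ge2$, one can
sample an independent set that contains each vertex with probability at least
$(\ln b)/(16b)$.
\end{lemma}

Lemma~\ref{lem:tri} is the case $w_0=(\ln b)/(4b)$, $\varepsilon=1$ of the cited
theorem, whose sampler makes one pass over the vertices. As usual, we allow
coins of any specified bias.

\paragraph{Gluing labels.}
Consider a finite set $U$ with an indexed family of subsets, called
\emph{cells}, such that every element lies in at most $K$ cells. Distinct
elements of a cell are \emph{mates}. A \emph{cycle} of length $\ell\ge2$
consists of distinct elements $e_1,\dots,e_\ell$ and distinct cells
$X_1,\dots,X_\ell$ with $e_a,e_{a+1}\in X_a$, where $e_{\ell+1}=e_1$. Suppose
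that every element has fewer than $\chi$ mates. Color $U$ with $\chi$ colors so
that mates differ, and order $U$ by increasing color.

Let $\nu$ be a distribution with finite support $\Omega$ and least positive mass
$\nu_{\min}$, and let $0<p\le\nu_{\min}^K$. Suppose that for every cell $X$ and
every $B\subseteq X$ we have a distribution $\mu_{X,B}$ on $\Omega^B$ such that
\begin{equation}\label{eq:couple}
 \mu_{X,B}\text{ has marginals }\mu_{X,B\setminus\{e\}}\text{ and }\nu
 \quad\text{whenever $e$ is the last element of }B .
\end{equation}
The \emph{gluing process} builds a set $A$ of accepted elements, initially
empty. It visits the elements in order. At $e$ it draws a label $y_e\sim\nu$ and
accepts $e$ with probability $p\prod_{X\ni e}\varphi_X(y_e)$, where, for the
current set $B=A\cap X$ and its labels $y_B$,
\[
 \varphi_X(y)=\frac{\mu_{X,B\cup\{e\}}(y_B,y)}{\mu_{X,B}(y_B)\,\nu(y)} .
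\]
The denominators stay positive, because an element is accepted only if all its
numerators are positive. Also $\varphi_X\le1/\nu_{\min}$, so the acceptance
probability is at most one.

\begin{lemma}\label{lem:glue}
If there is no cycle of length at most $12\chi$, then the following hold.
\begin{itemize}
\item Any three or fewer distinct elements are accepted independently, each with
probability $p$.
\item For every cell $X$, conditioned on $A\cap X$, the labels of $A\cap X$ have
law $\mu_{X,A\cap X}$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:couple}, $\varphi_X(y)$ has mean one in two senses: over $y\sim\nu$
for fixed $y_B$, and over $y_B\sim\mu_{X,B}$ for fixed $y$.

Suppose first that the incidence graph of elements and cells is a forest. We
show by induction that, after every step, the acceptance indicators $I$ so far
are independent with mean $p$, and that given $I$ the labels in each cell $X$
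have law $\mu_{X,A\cap X}$.

Let $e$ be the next element, and consider the incidence graph on all cells and
the elements already visited. Its components have evolved independently, and
they remain independent given $I$. The cells containing $e$ lie in different
components. Fix any component $\Gamma$, and condition on $I$ and on the labels
in $\Gamma$. By the induction hypothesis, averaging over the other components
replaces their factors $\varphi$ by one. So $e$ is accepted with label $y$ with
probability $p\nu(y)\varphi_X(y)$ if $\Gamma$ contains a cell $X\ni e$, and with
probability $p\nu(y)$ otherwise.

In both cases the sum over $y$ is $p$. Hence the new indicator is independent of
the pair consisting of $I$ and the labels in $\Gamma$, and conditioning on it
does not change the law of those labels. If $e$ is accepted and $e\in X$ for a
cell $X$ of $\Gamma$, then $y_e$ has conditional law $\nu\varphi_X$. This
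extends $\mu_{X,B}$ to $\mu_{X,B\cup\{e\}}$ and completes the induction.

In general, let $U_e$ consist of $e$ and all elements reachable from it by a
chain of mates with decreasing colors. On any union of such sets, the process
behaves exactly as if the other elements were absent. The incidence graph of
$U_e$ and the cells meeting it is connected and has radius at most $2\chi-1$.
Take the union of the sets $U_e$ over at most three elements, or over the
elements of one cell. Every component of its incidence graph has diameter less
than $12\chi$. If this graph were not a forest, it would contain a graph cycle
of length less than $24\chi$, contrary to the hypothesis. The forest case
therefore applies.
\end{proof}

\paragraph{Parameters.}
Fix an integer $\beta$ with $\ln(16\beta)\ge1024C$, and let $s=256\beta$. Given
positive integers $K$ and $1/\eta$, define
\[
 \theta=(C\,2^{K/\eta})^{-K},\qquad \lambda=\beta/\theta,\qquad
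 m=16K\lambda,\qquad t=8\lambda^2,\qquad \delta=\frac1{32Km}.
\]
Take $Z$ from Lemma~\ref{lem:osi} with $N=mt$ and this $\delta$. Let $\nu$ be
the law of $(Z_1,\dots,Z_t)$, and put
\[
 p=\frac1{\lceil\nu_{\min}^{-K}\rceil},\qquad d=\lambda/p,\qquad
 \chi=16Kd+1,\qquad \eta^+=\frac1{192\chi(Kd)^{12\chi}} .
\]
For fixed $C$, all of these are functions of $(K,\eta)$ alone.

Set $\tau_0=1$. For $i=0,\dots,s-1$ in turn, let $K_i=8s/\tau_i$ and
$\eta_{i,0}=1$. For $0\le j<4K_i^2$, let $\eta_{i,j+1}$ be the value of $\eta^+$
at $(K_i,\eta_{i,j})$. Let $d_i$ be the largest value of $d$ at these $4K_i^2$
pairs, and set $\tau_{i+1}=1/(16d_i^2)$. Finally, let $D=\max_i d_i$. Since
$d>CK/\eta$, the sequences $(\tau_i)_i$ and $(\eta_{i,j})_j$ are decreasing,
$D\ge\max\{4,C\}$, and the sampling probabilities below are at most one.

The construction has five stages, producing families
$\cF\supseteq\cF_1\supseteq\dots\supseteq\cF_5$.

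\paragraph{Stage 1: covering the dense links.}
Choose $i\in\{0,\dots,s-1\}$ uniformly and put $K=K_i$. Independently for each
$z\in\cF$, declare $N(z)$ a \emph{spot} with probability $s/(\tau_iD)$. Spots
are indexed by their centers $z$. A link is \emph{covered} if some spot contains
both its ends. It is \emph{sparse} if its ends have at most $\tau_{i+1}D$ common
neighbors in $\cF$. It is \emph{exceptional} if it is neither covered nor
sparse. Let $\cF_1$ consist of the members that lie in at most $K$ spots and
have at most $16D/s$ exceptional links.

\paragraph{Stage 2: separating large and small overlaps.}
The \emph{overlap} of distinct spots $X,Y$ is $|X\cap Y\cap\cF_1|$. Choose
$j\in\{0,\dots,4K^2-1\}$ uniformly and put $\eta=\eta_{i,j}$. From now on, the
parameters take their values at $(K,\eta)$. Obtain $\cF_2$ from $\cF_1$ by
deleting every member that lies in two spots with overlap in
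$(\eta^+D,\eta D]$.

\begin{lemma}\label{lem:12}
Every $e\in\cF$ belongs to $\cF_2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The number of common neighbors of the ends of a link lies in
$(\tau_{i+1}D,\tau_iD]$ for at most one $i$. If it exceeds $\tau_iD$, the link
is uncovered with probability at most $\exp(-s)\le1/s$. So $e$ has at most
$2D/s$ exceptional links in expectation. Given $i$, it lies in at most
$s/\tau_i=K/8$ spots in expectation. By Markov's inequality, Stage~1 deletes $e$
with probability at most $1/4$. If $e\in\cF_1$, it lies in fewer than $K^2$
pairs of spots, and each pair rules out at most one $j$. So Stage~2 deletes it
with probability at most $1/4$.
\end{proof}

\emph{Until the last step of the proof, we condition on Stages 1 and 2.}

\paragraph{Stage 3: forming cells.}
Two spots are \emph{partners} if their overlap exceeds $\eta D$. The overlaps of
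a spot sum to at most $KD$, so it has at most $K/\eta$ partners. Each spot
$X=N(z)$ picks a uniformly random subset of its partners, and an orderable
subset of $X$ from the given distribution. All these choices are independent.
The spot \emph{approves} $e\in X$ if $e$ lies in the picked orderable set and
the picked partners are exactly the partners containing $e$.

A member of $\cF_2$ is approved by all its spots with a known probability, which
is at least $\theta$. Using one more independent coin for each member, keep some
of these unanimously approved members, so that every member of $\cF_2$ is kept
with probability exactly $\theta$. Call the result $\cF_3$. The \emph{cells} are
the distinct non-empty sets $X\cap\cF_3$, where $X$ is a spot.

\begin{lemma}\label{lem:cells}
Every cell is orderable and has at most $D$ members, and every member lies in at
most $K$ cells. Distinct cells have at most $\eta^+D$ common members. The ends
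of an uncovered link enter $\cF_3$ independently.
\end{lemma}

\begin{proof}
The first sentence is immediate. The last holds because the two ends depend on
disjoint sets of random choices. Suppose that spots $X,Y$ contain $e\in\cF_3$
and have overlap greater than $\eta^+D$. By Stage~2 they are partners. Since $X$
approved $e$, it picked $Y$, so every member approved by $X$ lies in $Y$. By
symmetry, $X\cap\cF_3=Y\cap\cF_3$.
\end{proof}

\paragraph{Stage 4: removing short cycles.}
Sample each member of $\cF_3$ independently with probability $q=d/D$. Delete a
sampled member if, within the sample, it has more than $16Kd$ mates, lies in a
triangle of sparse links, or lies on a cycle of cells of length at most
$12\chi$. Call the result $\cF_4$, and restrict the cells to it, keeping their
indices.

\begin{lemma}\label{lem:4}
Given $\cF_3$, each $e\in\cF_3$ belongs to $\cF_4$ with probability at least
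$13q/16$.
\end{lemma}

\begin{proof}
Condition on $e$ being sampled. We bound each cause of deletion by $1/16$. The
expected number of sampled mates is at most $KDq=Kd$, so Markov's inequality
handles the first. At most $\tau_{i+1}D^2$ triangles of sparse links contain
$e$, and $\tau_{i+1}D^2q^2=\tau_{i+1}d^2\le1/16$.

To count cycles of length $\ell$ with $e_1=e$, first choose
$X_1,e_2,\dots,X_{\ell-2},e_{\ell-1}$, in at most $(KD)^{\ell-2}$ ways. Then
choose the distinct cells $X_{\ell-1}\ni e_{\ell-1}$ and $X_\ell\ni e$, in at
most $K^2$ ways. By Lemma~\ref{lem:cells}, at most $\eta^+D$ choices remain for
$e_\ell$. Each cycle is sampled with probability $q^{\ell-1}$. So the expected
number of sampled short cycles through $e$ is at most
$\sum_{\ell=2}^{12\chi}\eta^+(Kd)^\ell\le1/16$.
\end{proof}

\paragraph{Stage 5: labeling.}
For each $e\in\cF_4$, split the vertices of $e$ that are shared in $\cF$ into
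$t$ consecutive \emph{runs}, possibly empty, of size at most $\lceil D/t\rceil$.
Insert a new private \emph{marker} into $e$ after each run. A label of $e$ will
be a $t$-tuple of numbers, one for each marker. Inserting private markers
preserves orderability. So each cell $X$ has a linear order $\prec_X$ on the
vertices and markers of its members that agrees with every member. Order $\cF_4$
by a $\chi$-coloring, as in the gluing process.

\begin{lemma}\label{lem:mu}
There are distributions $\mu_{X,B}$ satisfying~\eqref{eq:couple} such that,
whenever $|B|\le m$, the numbers given to the markers of $B$ increase strictly
along $\prec_X$ with probability at least $1-2m\delta$.
\end{lemma}

\begin{proof}
For $|B|\le m$, let $\mu^*_{X,B}$ assign $Z_1,\dots,Z_{t|B|}$ to the markers of
$B$ in the order $\prec_X$. We construct $\mu_{X,B}$ within total variation
distance $2\delta|B|$ of $\mu^*_{X,B}$, by induction on $|B|$. The empty set is
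trivial. Otherwise let $e$ be the last member of $B$ and $B'=B\setminus\{e\}$.

By Lemma~\ref{lem:osi}, the marginal of $\mu^*_{X,B}$ on $e$ is within $\delta$
of $\nu$. Its marginal on $B'$ is within $\delta$ of $\mu^*_{X,B'}$, and hence
within $\delta+2\delta|B'|$ of $\mu_{X,B'}$. Draw from $\mu^*_{X,B}$ and pass
each of the two parts through a maximal coupling with its required marginal. The
outcome changes with probability at most $2\delta|B|$, and we let $\mu_{X,B}$ be
its law. For $|B|>m$, take $\mu_{X,B}=\mu_{X,B'}\times\nu$.
\end{proof}

Run the gluing process on $\cF_4$ with these distributions.
Lemma~\ref{lem:glue} applies because of Stage~4. An accepted member $e$
\emph{fails} if any of the following occurs.
\begin{enumerate}
\item[(F1)] It has at least $m$ accepted mates.
\item[(F2)] Some cell $X\ni e$ has at most $m$ accepted members, and the numbers
on their markers do not increase strictly along $\prec_X$.
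\item[(F3)] Two distinct accepted members other than $e$ meet the same run of
$e$.
\item[(F4)] It has an exceptional link to an accepted member.
\item[(F5)] It has more than $16\beta$ uncovered links to accepted members.
\end{enumerate}
Let $\cF_5$ consist of the accepted members that do not fail, and put
$\rho=\theta qp=\beta/D$.

\begin{lemma}\label{lem:5}
Every $e\in\cF_2$ belongs to $\cF_5$ with probability at least $\rho/2$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:glue} and~\ref{lem:4}, $e$ is accepted with probability at
least $13\rho/16$. It suffices to show, for each of the five conditions, that
$e$ is accepted and meets the condition with probability at most $\rho/16$.

Given $\cF_3$, any $\ell\le3$ distinct members are all accepted with probability
at most $(qp)^\ell=(\lambda/D)^\ell$. Together with Lemma~\ref{lem:cells}, this
shows that both ends of an uncovered link are accepted with probability at most
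$\rho^2$. In the expectations below, a count is taken to be zero unless $e$ is
accepted.

(F1) The expected number of accepted mates is at most
$\theta\cdot KD(\lambda/D)^2=\rho K\lambda=\rho m/16$. Apply Markov's
inequality.

(F2) We have $e\in\cF_4$ with probability at most $\theta q$. Given $\cF_4$,
Lemmas~\ref{lem:glue} and~\ref{lem:mu} bound the contribution of each cell by
$p\cdot2m\delta$. The total is at most $2Km\delta\rho=\rho/16$.

(F3) At most $D(\lceil D/t\rceil-1)/2\le D^2/(2t)$ pairs of vertices lie in a
common run of $e$, and each such vertex lies in exactly one other member. The
probability is at most $\theta\,\frac{D^2}{2t}(\lambda/D)^3=\rho/16$.

(F4) The probability is at most $(16D/s)\rho^2=\rho/16$.

(F5) The expected number of such links is at most $D\rho^2=\beta\rho$. Apply
Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:order}
Every $S\subseteq\cF_5$ that contains no uncovered link is orderable.
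\end{lemma}

\begin{proof}
Let $X$ be a cell meeting $S$. By (F1) and (F2), the numbers on the markers of
its accepted members increase strictly along $\prec_X$. Extend them to a real
function $\psi_X$ on the vertices and markers of those members that increases
strictly along $\prec_X$.

If a vertex $v$ lies in two members of $S$, their link is covered, so they lie
in a common cell $X$. This cell is unique, since there is no cycle of length
two. Put $\psi(v)=\psi_X(v)$.

Let $u$ precede $v$ in $e\in S$, where $u$ is shared with $e'\in S$ and $v$ with
$e''\in S$. If $e'=e''$, then both values come from the same cell, and
$\psi(u)<\psi(v)$. Otherwise (F3) places $u$ and $v$ in different runs, so some
marker of $e$ lies between them. That marker has the same number $y$ in every
cell containing $e$, and therefore $\psi(u)<y<\psi(v)$.

Every other vertex of $S$ lies in only one member of $S$. We can thus extend
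$\psi$ so that it increases strictly along every member. Sorting by $\psi$, with
arbitrary tie-breaking, gives the required order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Consider the graph of uncovered links on $\cF_5$. By (F4) all these links are
sparse, so Stage~4 makes the graph triangle-free. By (F5) its maximum degree is
at most $16\beta$. Sample an independent set $S$ by Lemma~\ref{lem:tri}. It is
orderable by Lemma~\ref{lem:order}. Removing the conditioning and using
Lemmas~\ref{lem:12} and~\ref{lem:5}, we get, for every $e\in\cF$,
\[
 \Pr[e\in S]\ \ge\ \frac12\cdot\frac{\beta}{2D}\cdot
 \frac{\ln(16\beta)}{256\beta}\ =\ \frac{\ln(16\beta)}{1024D}\ \ge\ \frac CD .
\]
Once the links are listed, every stage examines only neighborhoods and
distributions whose sizes are bounded in terms of $C$. The running time is
therefore polynomial, with an exponent independent of $C$.
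\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

We show that Algorithm~1 has ratio at least $C/(5760\,r\Delta)$ for $r\ge D^2$.
Since $C$ is arbitrary, this proves the theorem.

Fix an order of $E$. For $R\subseteq E$, let $w_R(e)$ be the marginal value of
$e$ with respect to the edges of $R$ that precede it.

\begin{observation}\label{obs:lin}
For $S\subseteq R$ we have $h(S)\ge\sum_{e\in S}w_R(e)$, with equality when
$S=R$. Consequently, if a random $S\subseteq R$ contains each edge of $R$ with
probability at least $\alpha$, then $\Ex h(S)\ge\alpha h(R)$.
\end{observation}

\begin{proof}
Add the edges of $S$ in order. By submodularity, each edge $e$ contributes at
least $w_R(e)\ge0$, and exactly $w_R(e)$ when $S=R$.
\end{proof}

\begin{observation}
Algorithm~1 is well defined and returns at most $k$ vertices.
\end{observation}

\begin{proof}
By 1(b) and 1(c), the bodies of $E_0$ are $D$-thin. By 1(a), no first vertex of
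a non-loop edge of $E_0$ lies in one of these bodies. All such first vertices
can be placed at the front, so a subset of $E_0$ is orderable exactly when its
bodies are.

For the heavy edges of $R'$, restricting the convex combinations in Step~2 gives
the distributions required by Proposition~\ref{prop:round}. The light edges of
$R'$ span a graph of degree at most $4D/C$, so the coloring exists, and each
color class has disjoint bodies. Hence $S$ is orderable in both cases.

Finally, $R'$ has total length at most $9k$. Fill parts one at a time, opening a
new part when the next edge does not fit. Any two consecutive parts have total
length more than $k$, so at most $18$ parts are used.
\end{proof}

\begin{lemma}\label{lem:frac}
The point $x$ satisfies $\Ex F(x)\ge p_0\OPT/4$.
\end{lemma}

\begin{proof}
Let $O_0=O\cap E_0$ if the sampled edges of $O$ have total length at most $2k$,
and let $O_0=\varnothing$ otherwise. The indicator of $O_0$ lies in $P$.

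Condition on an edge $e\in O$ being sampled. Since $r\ge D^2$ and $D\ge4$,
conditions 1(a), 1(b) and 1(c) have probabilities at most
\[
 \Delta p_0\le\tfrac1{16},\qquad r(\Delta p_0)^2/2\le\tfrac1{32},\qquad
 r\Delta p_0/D=\tfrac14 ,
\]
respectively. By~\eqref{eq:size}, the other sampled edges of $O$ have total
length more than $k$ with probability at most $2\Delta p_0\le1/8$. These four
bounds sum to less than $1/2$, and $|e|\le k$. Thus $\Pr[e\in O_0]\ge p_0/2$,
and Observation~\ref{obs:lin} gives $\Ex h(O_0)\ge p_0\OPT/2$.

The polytope $P$ is down-closed and has a linear description with at most
$2^D|E_0|$ auxiliary variables. On a down-closed polytope that admits efficient
linear optimization, continuous greedy~\cite{CCPV} returns in polynomial time a
point whose expected $F$-value is at least $1-1/e-\varepsilon$ times the value
of any integral point, for any fixed $\varepsilon>0$. We use this with the
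factor $1/2$.
\end{proof}

\begin{lemma}\label{lem:harris}
Given $E_0$ and $x$, we have $\Ex h(R')\ge F(x)/2$.
\end{lemma}

\begin{proof}
Let $G_e$ be the event that $R\setminus\{e\}$ meets the two requirements of
Step~3. By Markov's inequality, each fails with probability at most $1/4$, so
$\Pr[G_e]\ge1/2$. Both $\mathbf 1_{G_e}$ and $w_R(e)$ are non-increasing
functions of $R\setminus\{e\}$. By Harris's inequality, two such functions of
independent bits are non-negatively correlated. Hence
\[
 \Ex h(R')\ \ge\ \sum_e x_e\,\Ex[w_R(e)\mathbf 1_{G_e}]
 \ \ge\ \frac12\sum_e x_e\,\Ex w_R(e)\ =\ \frac{F(x)}2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Step~4 uses at most $5D/C$ colors. So every edge of $R'$, light or heavy, enters
$S$ with probability at least $C/(10D)$. By subadditivity, Step~5 retains at
least $h(S)/18$. Observation~\ref{obs:lin} and Lemmas~\ref{lem:frac}
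and~\ref{lem:harris} now give
\[
 \Ex f(\sigma)\ \ge\ \frac1{18}\cdot\frac C{10D}\cdot\frac12\cdot
 \frac{D}{16r\Delta}\,\OPT\ =\ \frac{C}{5760\,r\Delta}\,\OPT . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree}}

For fixed $r$ and $\varepsilon$, there are polynomially many short sequences,
polynomials and stars, so the running time is polynomial. We may assume that
$k\ge rt^2$. Every star then costs at most $\gamma k$, and every recorded
sequence is feasible.

\begin{lemma}\label{lem:star}
Fix an order $\pi$, let $S$ be the set built for it, and let
$O'\subseteq O\cap E(\pi)$. Put $B=k+(1+\gamma)\sum_{e\in O'}|\bar e|$. For
every $\lambda\ge0$,
\[
 h(S)\ge\min\{(1-\gamma)\lambda k,\ h(O')-\lambda B\}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $E(\pi)$ is empty. Otherwise the algorithm pays more
than $(1-\gamma)k$. If every chosen star gains at least $\lambda$ per unit cost,
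then $h(S)\ge(1-\gamma)\lambda k$. If not, the greedy rule and submodularity
give $h(A\mid S)\le\lambda c(A)$ for every star $A$ and the final $S$. The edges
of $O'$ have at most $k$ different first vertices, so they can be partitioned
into at most $k+\gamma|O'|$ stars. These stars cost at most $B$ in total, and
hence $h(O')\le h(S)+\lambda B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Choose the polynomial uniformly at random. Its values on the vertices of an edge
are independent and uniform. They are distinct with probability at least
$1-r^2/M\ge1-\gamma$, and then all their orders are equally likely. So each edge
lies in $E(\pi)$ with probability at least $\kappa=(1-\gamma)/r!$.

For the analysis, discard further edges at random to obtain
$O'\subseteq O\cap E(\pi)$ containing each edge of $O$ with probability exactly
$\kappa$. Observation~\ref{obs:lin} and~\eqref{eq:size} give
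\[
 \Ex h(O')\ge\kappa\OPT,\qquad
 \Ex B\le k+(1+\gamma)\kappa\Delta k\le k(1+\Delta/r!).
\]
Define $\lambda$ by $\lambda k(2+\Delta/r!)=\kappa\OPT$. Then
$\Ex[h(O')-\lambda B]\ge\lambda k$, so some outcome has
$h(O')-\lambda B\ge\lambda k$. The algorithm tries the order of that outcome,
and Lemma~\ref{lem:star} yields
\[
 f(\sigma)\ \ge\ (1-\gamma)\lambda k
 \ =\ \frac{(1-\gamma)^2}{\Delta+2\,r!}\,\OPT
 \ \ge\ \frac{1-\varepsilon}{\Delta+2\,r!}\,\OPT . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

A projection game has left variables, right variables, and constraints
$(u,v,\phi)$. Such a constraint is satisfied if $\phi$ maps the label of the
left variable $u$ to the label of the right variable $v$. The value of the game
is the largest fraction of constraints that one labeling satisfies. Minzer and
Zheng~\cite[Theorem 1.3]{MZ} prove that, for every $\gamma>0$ and arbitrarily
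large constants $Q$, it is NP-hard to distinguish value at least $1-\gamma$ from
value at most $Q^{\gamma-1}$ in games whose alphabets have size at most $Q$. We
take $1/\gamma$ to be a large integer, and $Q$ large in terms of $\gamma$ and
$\Delta$.

Make $\deg(u)/\gamma$ copies of each left variable $u$ and $\deg(v)$ copies of
each right variable $v$. Let $n$ be the number of left copies, so that there are
$\gamma n$ right copies. Each left copy independently draws $\Delta$ independent
\emph{tests}. A test consists of a uniform constraint at its variable and a
uniform copy of the right variable of that constraint. For a uniform left copy,
both the constraint and the right copy of a test are uniformly distributed.

The vertices of our graph are the pairs (copy, label). For each test joining
copies $u$ and $v$ through $\phi$, and each left label $a$, include the edge
from $(v,\phi(a))$ to $(u,a)$ and say that it \emph{covers} the test. Let $h$
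count the covered tests, and let $k=(1+\gamma)n$. All in-degrees are at most
$\Delta$.

\begin{lemma}\label{lem:no}
If the game has value at most $Q^{\gamma-1}$, then $\OPT\le(1+8\gamma\Delta)n$
with probability at least $0.8$.
\end{lemma}

\begin{proof}
The number of tests at a right copy is a sum of independent indicators with mean
$\Delta/\gamma$, so its second moment is at most $2(\Delta/\gamma)^2$. With
probability at least $0.9$, the squares of these numbers sum to at most
$20n\Delta^2/\gamma$. In that event, by Cauchy--Schwarz and for large $Q$, every
set of at most $2nQ^{-\gamma}$ right copies receives at most $\gamma n$ tests.

Fix a set $Y$ of $y\le k$ right vertices, independently of the tests. A right
copy is \emph{crowded} if more than $Q^\gamma$ of its vertices lie in $Y$. There
are at most $2nQ^{-\gamma}$ crowded copies. Let $Y'$ be $Y$ without their
vertices. For a left copy $u$, let $p_u$ be the maximum over labels $a$ of the
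probability that a random test of $u$ has $(v,\phi(a))\in Y'$.

Label each left variable by a maximizing $a$, which can be chosen the same for
all its copies. Label each right variable by choosing a random copy and then a
random label of that copy in $Y'$, or any label if there is none. Comparing with
the value of the game shows that the average of $p_u$ is at most
$Q^{2\gamma-1}$. Call $u$ \emph{typical} if $p_u\le Q^{3\gamma-1}$. The other
left copies have at most $\Delta Q^{-\gamma}n\le\gamma n$ tests in total.

For typical $u$ and a set $A$ of labels, let $c_u(A)$ count the tests of $u$
covered by edges from $Y'$ to $\{u\}\times A$. Put $W_u=\max_A(c_u(A)-|A|)$.
These variables are independent and lie in $\{0,\dots,\Delta\}$. A union bound
over $A$ and the covered tests gives, for $0\le w\le\Delta$,
\[
 \Pr[W_u\ge w]\ \le\ \sum_{a=0}^{\Delta-w}Q^a\,2^\Delta
 (\Delta Q^{3\gamma-1})^{a+w}\ =\ O_\Delta(Q^{3\gamma\Delta-w}).
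\]
Thus $\Ex Q^{W_u}\le Q^{4\gamma\Delta}$ for large $Q$, and Markov's inequality
gives
\[
 \Pr\Big[\sum_{u\text{ typical}}W_u\ge y+5\gamma\Delta n\Big]
 \le Q^{-y-\gamma\Delta n}.
\]
There are at most $(\gamma nQ)^y/y!$ sets $Y$ of size $y$. Summing over all $Y$
bounds the total failure probability by $\exp(\gamma n)Q^{-\gamma\Delta n}\le0.1$.

Outside the two failure events, consider a feasible sequence with $y$ right
vertices. It has at most $k-y$ left vertices, so it covers at most
$(k-y)+(y+5\gamma\Delta n)+2\gamma n\le(1+8\gamma\Delta)n$ tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that the game has value at least $1-\gamma$. Take the $k$ vertices given
by an optimal labeling, with the right vertices first. They miss at most
$\gamma\Delta n$ tests in expectation, so $\OPT\ge(1-10\gamma)\Delta n$ with
probability at least $0.9$. The ratio of the bound in Lemma~\ref{lem:no} to this
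bound tends to $1/\Delta$ as $\gamma\to0$. For small $\gamma$, a constant number
of runs of an algorithm with ratio $1/\Delta+\varepsilon$ would therefore
distinguish the two kinds of games with bounded error.
\end{proof}

\section{Conclusion}\label{sec:end}

The product of rank and degree is not the true approximation factor for
submodular sequences on hypergraphs. A factor $o(r)\cdot\Delta$ is achievable
for all degrees. For fixed rank, the optimal factor is $(1+o(1))\Delta$ unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. We leave open how fast the gain in
Theorem~\ref{thm:rank} can grow, and whether the additive term $2\,r!$ in
Theorem~\ref{thm:degree} can be replaced by $2^{O(r)}$.

\begin{thebibliography}{99}
\bibitem{BGG} N.~Bansal, A.~Gupta and G.~Guruganesh. On the Lov\'asz theta
function for independent sets in sparse graphs. \emph{STOC}, 2015.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a
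monotone submodular function subject to a matroid constraint. \emph{SIAM J.
Comput.}, 2011.
\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Submodular function
maximization via the multilinear relaxation and contention resolution schemes.
\emph{SIAM J. Comput.}, 2014.
\bibitem{GST} N.~Gravin, E.~Sun and Z.~G.~Tang. Online ordinal problems:
optimality of comparison-based algorithms and their cardinal complexity.
\emph{FOCS}, 2023. arXiv:2204.01418.
\bibitem{HKPSSS} J.~Hladk\'y, J.~Koml\'os, D.~Piguet, M.~Simonovits, M.~Stein
and E.~Szemer\'edi. The approximate Loebl--Koml\'os--S\'os conjecture I: the
sparse decomposition. \emph{SIAM J. Discrete Math.}, 2017.
\bibitem{KMN} S.~Khuller, A.~Moss and J.~Naor. The budgeted maximum coverage
problem. \emph{Inform. Process. Lett.}, 1999.
\bibitem{LM} E.~Lee and P.~Manurangsi. Hardness of approximating bounded-degree
Max 2-CSP and independent set on $k$-claw-free graphs. \emph{ITCS}, 2024.
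\bibitem{Mak} K.~Makarychev. Local search is better than random assignment for
bounded occurrence ordering $k$-CSPs. \emph{STACS}, 2013. arXiv:1210.1890.
\bibitem{Mar} A.~Martinsson. Triangle-free $d$-degenerate graphs have small
fractional chromatic number. arXiv:2501.18238, 2025.
\bibitem{MZ} D.~Minzer and K.~Z.~Zheng. Near optimal alphabet-soundness tradeoff
PCPs. \emph{STOC}, 2024. arXiv:2404.07441.
\bibitem{MFKK} M.~Mitrovic, M.~Feldman, A.~Krause and A.~Karbasi. Submodularity
on hypergraphs: from sets to sequences. \emph{AISTATS}, 2018. arXiv:1802.09110.
\bibitem{MKFKK} M.~Mitrovic, E.~Kazemi, M.~Feldman, A.~Krause and A.~Karbasi.
Adaptive sequence submodularity. \emph{NeurIPS}, 2019. arXiv:1902.05981.
\bibitem{NWF} G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher. An analysis of
approximations for maximizing submodular set functions I. \emph{Math. Program.},
1978.
\bibitem{TSK} S.~Tschiatschek, A.~Singla and A.~Krause. Selecting sequences of
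items via submodular maximization. \emph{AAAI}, 2017.
\bibitem{Vor} N.~N.~Vorob'ev. Consistent families of measures and their
extensions. \emph{Theory Probab. Appl.}, 1962.
\end{thebibliography}

\end{document}
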